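# Tracking Flow Matching ODE Dynamics via Posterior Beliefs: Doob's Inequalities for a Deterministic Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

At every noise level, the state of a flow matching (FM) sampler assigns a posterior probability to each cluster, class and training point. Along the stochastic sampler these beliefs are martingales, which explains why it commits to features of the data. The FM ODE has no such structure, and existing results on its commitment rely on geometric separation. We prove that, for every data distribution on $\mathbb R^d$ with a finite second moment, beliefs along the ODE satisfy Doob's maximal and upcrossing inequalities up to a factor $O(\log d)$. The inequalities hold in continuous time, over all noise levels at once.

It follows that a trajectory makes $O(\log d)$ confident changes of class in expectation, and that its beliefs converge almost surely to the truth about the generated sample. It is also locked into its final class from any given noise level onward, except with probability $O(\log d)$ times the Bayes error at that level. A random matrix construction shows that the last factor must grow at least like $\sqrt{\log d}$. For Gaussian data, our theorem gives the weak type $(1,1)$ constant $O(\log d)$ for the Ornstein–Uhlenbeck maximal operator.

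## 1 Introduction

Flow matching models produce a sample by following an ODE from Gaussian noise to data (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023). Each state along the way determines a posterior distribution of the clean data, whose mean is the denoiser. The posterior gives a probability to every property of the data, such as lying in a cluster or being a particular training image. We call these probabilities **beliefs**.

Wan, Wang, Mishne and Wang (2024) showed that trajectories are absorbed by well separated clusters and, for finite data, by Voronoi cells. They interpreted cluster absorption as a locking of features. Their experiments indicate that it persists for overlapping clusters, where the hypotheses fail. This leaves three questions about general data. When is a trajectory locked into a class? How often can it become confident and then reverse itself? Do its beliefs converge to the truth about its output?

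For the reverse SDE, martingale theory answers all three. The ODE shares only its one-time marginals with the SDE. Its present state determines its entire future, so the posterior is not the conditional law of its output. Marginals alone say little about paths: a region of small probability at each time can meet every trajectory at some time.

**Our approach.** We evaluate forecasts of the noising process along the ODE. A forecast depends on the time at which it is made and on the time it refers to. Changing the first time has a small $L^2$ cost, by a comparison with the Ornstein–Uhlenbeck semigroup. Changing the second has a small $L^1$ cost, by the martingale property. These two moves form the right and left edges of a dyadic tree, and the loss relative to the SDE is the depth of the tree. A Gaussian Hardy inequality shows that depth $O(\log d)$ suffices, although beliefs can change arbitrarily fast and there are infinitely many noise scales.

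**Contributions.** Section 3 states a meta theorem that transfers crossing bounds from the SDE to the ODE (Theorem 3.3). Section 4 derives our main result, the maximal and upcrossing inequalities (Theorem 4.1), and bounds the number of changes of class. Section 5 proves a zero–one law (Theorem 5.1) and a locking theorem without separation assumptions (Theorem 5.2). It also shows that the locking constant necessarily grows with dimension (Theorem 5.4). All proofs are in the appendix.

## 2 Background and Related Work

**Notations.** We write $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. For a finite positive measure $\mu$, its total mass is $\|\mu\|$, and $\mu_\sigma=\mu*\gamma_\sigma$. Constants $C$ are absolute unless they carry subscripts, and may change from line to line.

### 2.1 Background on Flow Matching

Throughout, $p$ is a probability measure on $\mathbb R^d$ with a finite second moment. Let $X\sim p$ and $Z\sim\mathcal N(0,I)$ be independent. Put $q_\sigma=p*\gamma_\sigma$ and $m_\sigma(x)=\mathbb E[X\mid X+\sigma Z=x]$. In terms of the noise-to-signal ratio $\sigma$, the FM ODE is

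$$\frac{dx_\sigma}{d\sigma}=\frac{x_\sigma-m_\sigma(x_\sigma)}{\sigma}=\mathbb E[Z\mid X+\sigma Z=x_\sigma].\tag{1}$$

By Wan et al. (2024, Section 2.1 and Theorem 4.1), a Gaussian seed determines a unique trajectory $(x_\sigma)_{\sigma>0}$, and $x_\sigma\sim q_\sigma$ for every $\sigma$. Probabilities involving $x_\sigma$ refer to this seed. Since $\mathbb E\int_0^1|dx_\sigma/d\sigma|\,d\sigma\le\sqrt d$, the generated sample $x_0=\lim_{\sigma\to0}x_\sigma$ exists almost surely and has law $p$.

**The stochastic sampler.** Let $Y_\sigma=X+B_{\sigma^2}$, where $B$ is an independent Brownian motion. Read with $\sigma$ decreasing, this is the reverse SDE. Martingales and supermartingales indexed by noise level are taken in this direction, with the filtration generated by $(Y_{\sigma'})_{\sigma'\ge\sigma}$.

**Crossings.** For a real path $H$ and $0<a<b$, let $N_{a,b}(H)$ be the supremum of the number of times that can be chosen with $H\ge b$, such that any two are separated by a time with $H\le a$. In particular, $N_{a,b}(H)\ge1$ exactly when $H$ reaches $b$. If $H$ is a nonnegative supermartingale with initial mean $\bar u$, optional stopping gives $\mathbb P(N_{a,b}\ge k)\le(\bar u/b)(a/b)^{k-1}$ (Doob, 1953; Dubins, 1962). Hence

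$$\mathbb E N_{a,b}(H)\le \bar u/(b-a).\tag{2}$$

### 2.2 Related Work

The closest results on ODE trajectories are geometric. Wan et al. (2024, Propositions 4.4 and 5.9) prove absorption near a cluster separated from the remaining data by twice its diameter, and absorption by shrunken Voronoi cells at small noise. Cai et al. (2026) extend the stagewise picture, again with a separation condition for clusters. Pierret et al. (2026), Biccari et al. (2026) and Bozorgnia (2026) study capture and basins for finite or separated supports.

Biroli et al. (2024), Li and Chen (2024) and Li et al. (2025) describe speciation, collapse and critical windows for stochastic samplers. They use the fact that the output is a posterior sample, which fails for the ODE.

For Gaussian data, our maximal function is that of the Ornstein–Uhlenbeck semigroup. Its $L^r$ bounds for $r>1$ are dimension-free (Stein, 1970). Weak type $(1,1)$ is due to Muckenhoupt (1969) for $d=1$ and to Sjögren (1983) in each fixed dimension. The study of dimension dependence at this endpoint goes back to Stein and Strömberg (1983). We also recall a 2026 announcement by Spector and Stockdale of an $O(\log d)$ bound for the Euclidean heat maximal operator. We cite it from memory and claim no novelty for the Euclidean case.

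Our proofs use several familiar ideas. Applying Jensen's inequality to straight interpolation paths is central to rectified flow (Liu et al., 2023). Dyadic chaining goes back to Rademacher and Menshov; see Jones et al. (1998) for its use in counting jumps.

## 3 Beliefs and ODE Dynamics

### 3.1 Basics of Beliefs

For a nonzero finite positive measure $\mu$, define

$$h^\mu_\sigma(x)=\mu_\sigma(x)/q_\sigma(x).$$

If $\mu=fp$, this is $\mathbb E[f(X)\mid Y_\sigma=x]$. If $\mu$ is another data distribution, it is the likelihood ratio between two diffusion models. In every case $h^\mu_\sigma(Y_\sigma)$ is a martingale with mean $\|\mu\|$. Indeed, it is the density of the law of $(Y_{\sigma'})_{\sigma'\ge\sigma}$ started from $\mu$ with respect to the law started from $p$.

A *labeling* is a Borel map $c$ from $\mathbb R^d$ to a finite set. We ignore classes of mass zero and write

$$\pi^i_\sigma(x)=\mathbb P(c(X)=i\mid Y_\sigma=x).$$

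Differentiation along (1) with respect to $\log\sigma$ is given by the operator

$$D=\sigma\partial_\sigma+(x-m_\sigma(x))\cdot\nabla.$$

The speed of a belief is controlled by the posterior size of the noise,

$$A^\mu_\sigma(x)=\frac1{\mu_\sigma(x)}\int\frac{|x-y|^2}{\sigma^2}\gamma_\sigma(x-y)\,\mu(dy).$$

**Definition 3.1.** A smooth function $u:(0,\bar\sigma]\times\mathbb R^d\to[0,1]$ is a *regular supermartingale* if $u_\sigma(Y_\sigma)$ is a supermartingale and there is a finite positive measure $\rho$ such that

$$(1-u_\sigma)\rho_\sigma\le q_\sigma\le\rho_\sigma,\qquad |Du|\le6A^\rho.\tag{3}$$

**Proposition 3.2.** For every $\bar\sigma>0$, the functions $h^\mu/(1+h^\mu)$ and $1-\sum_i(\pi^i)^2$ are regular supermartingales.

### 3.2 Transferring Crossing Bounds

**Theorem 3.3 (Meta theorem).** Let $u$ be a regular supermartingale on $(0,\bar\sigma]$, and let $0<a<b<1$. Then

$$\mathbb E\,N_{a,b}\big(u_\sigma(x_\sigma):0<\sigma<\bar\sigma\big)\le C_{a,b}\log(2d)\;\mathbb E\,u_{\bar\sigma}(Y_{\bar\sigma}).$$

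The constant depends only on $a$ and $b$. It involves no separation, reach, diameter or Lipschitz constant of the data.

## 4 Pre-Terminal Trajectory Analysis

### 4.1 Maximal and Upcrossing Inequalities

We now state our main result.

**Theorem 4.1 (Doob's inequalities for the FM ODE).** For every data distribution $p$, every finite positive measure $\mu$ and every $\lambda>0$,

$$\mathbb P\Big(\sup_{\sigma>0}h^\mu_\sigma(x_\sigma)>\lambda\Big)\le C\log(2d)\,\frac{\|\mu\|}{\lambda}.\tag{4}$$

More generally, for every $\kappa\in(0,1)$,

$$\mathbb E\,N_{\kappa\lambda,\lambda}\big(h^\mu_\sigma(x_\sigma):\sigma>0\big)\le C_\kappa\log(2d)\,\frac{\|\mu\|}{\lambda}.\tag{5}$$

For $1<r<\infty$ and $f\in L^r(p)$,

$$\Big\|\sup_{\sigma>0}\big|\mathbb E[f(X)\mid Y_\sigma=x_\sigma]\big|\Big\|_r\le C_r\,(\log 2d)^{1/r}\|f\|_{L^r(p)}.\tag{6}$$

Even for Gaussian data, whose trajectories are straight, we know of no earlier polylogarithmic bound in (4).

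**Corollary 4.2 (Gaussian data).** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $T_\tau f(z)=\mathbb Ef(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,Z)$. Then

$$\gamma\Big\{\sup_{\tau>0}|T_\tau f|>\lambda\Big\}\le C\log(2d)\,\|f\|_{L^1(\gamma)}/\lambda.$$

### 4.2 Changes of Class During Sampling

**Corollary 4.3.** Fix any labeling.

1. For $0<\alpha<1$, the expected number of classes whose belief $\pi^i_\sigma(x_\sigma)$ ever exceeds $\alpha$ is at most $C\log(2d)/\alpha$.
2. For $1/2<\alpha<1$, say that the trajectory *asserts* class $i$ when $\pi^i_\sigma(x_\sigma)\ge\alpha$. The expected number of changes of the asserted class over the whole trajectory is at most $C_\alpha\log(2d)$.

Neither bound depends on the number of classes. For an empirical distribution, each training point can be its own class. Thus only $O(\log d)$ training points ever dominate the denoiser along an average trajectory, however large the training set is.

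## 5 Terminal Trajectory Analysis

### 5.1 Convergence of Beliefs

**Theorem 5.1 (Zero–one law).** Let $\mu=fp+\mu^\perp$ be the Lebesgue decomposition of a finite positive measure. Almost surely,

$$\lim_{\sigma\to0}h^\mu_\sigma(x_\sigma)=f(x_0).$$

In particular, for every Borel set $S$, the belief $\mathbb P(X\in S\mid Y_\sigma=x_\sigma)$ converges almost surely to $\mathbf 1_S(x_0)$.

This does not follow from $x_\sigma\to x_0$, since $S$ and its complement may both carry mass in every ball that meets the support.

### 5.2 Locking and Memorization

The Bayes error of a labeling at noise level $\sigma$ is

$$\varepsilon(\sigma)=\min_{\hat c}\mathbb P\big(\hat c(Y_\sigma)\ne c(X)\big)=\mathbb E\big[1-\max_i\pi^i_\sigma(Y_\sigma)\big].$$

**Theorem 5.2 (Locking).** For every labeling, every $\bar\sigma>0$ and every $\alpha\in[1/2,1)$,

$$\mathbb P\Big(\pi^{c(x_0)}_\sigma(x_\sigma)>\alpha\ \text{ for all }0<\sigma\le\bar\sigma\Big)\ge1-C_\alpha\log(2d)\,\varepsilon(\bar\sigma).$$

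Once a class can be recognized reliably through the noise, the trajectory has typically chosen it and stays confident in it. Conversely, the probability on the left is at most $(1-\varepsilon(\bar\sigma))/\alpha$, by Markov's inequality at $\sigma=\bar\sigma$. Locking with high confidence therefore requires a small Bayes error.

For example, two classes whose convex hulls are at distance $\Delta$ have $\varepsilon(\sigma)\le e^{-\Delta^2/8\sigma^2}$, whatever their diameters. The theorem applies equally to classes whose supports touch or coincide.

**Corollary 5.3 (Memorization).** Let $p$ be uniform on distinct points $y_1,\dots,y_n$. Except with probability at most

$$C\log(2d)\,\frac1n\sum_{i<j}e^{-|y_i-y_j|^2/8\bar\sigma^2},$$

the trajectory lies in the Voronoi cell of its endpoint for all $\sigma\le\bar\sigma$.

For the SDE, the locking bound holds with no dependence on dimension. For the ODE, some dependence is unavoidable.

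**Theorem 5.4.** For every sufficiently large $d$, there are a distribution $p$ on $\mathbb R^d$ and a binary labeling such that

$$\varepsilon(1)\le\frac{C}{\sqrt{\log d}},\qquad \mathbb P\Big(\pi^{c(x_0)}_1(x_1)\le\tfrac12\Big)\ge\frac1{200}.$$

## 6 Discussion

Absorption into clusters does not require geometric separation. Up to a logarithmic factor, it is governed by the Bayes error, as it is for the stochastic sampler. Any estimate that makes this error $o(1/\log d)$ now gives a statement about the whole remaining ODE trajectory.

We have not determined the optimal constants. The locking factor lies between $\sqrt{\log d}$ and $\log d$. We have no growing lower bound for (4), and a dimension-free version would include a dimension-free weak type bound for the Ornstein–Uhlenbeck maximal operator. Our results concern the exact ODE with a Gaussian seed. Learned denoisers and numerical solvers do not preserve the marginals used in the proofs.

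## References

- M. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- U. Biccari, J. Huang, K. Liu, E. Zuazua. Late-time dynamics of flow matching: distance geometry and learning. arXiv:2611.27653, 2026.
- G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications* 15, 2024.
- F. Bozorgnia. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479, 2026.
- M.-F. Bru. Diffusions of perturbed principal component analysis. *J. Multivariate Anal.* 29, 1989.
- J.-F. Cai, Z. Su, C. Wang. Particle dynamics of flow matching and classifier-free guidance from a stagewise geometry perspective. arXiv:2609.06947, 2026.
- J. L. Doob. *Stochastic Processes*. Wiley, 1953.
- L. Dubins. Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* 6, 1962.
- R. Jones, R. Kaufman, J. Rosenblatt, M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems* 18, 1998.
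- M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
- M. Li, A. Karan, S. Chen. Blink of an eye: a simple theory for feature localization in generative models. ICML, 2025.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast. ICLR, 2023.
- B. Muckenhoupt. Poisson integrals for Hermite and Laguerre expansions. *Trans. Amer. Math. Soc.* 139, 1969.
- E. Pierret, J. Hertrich, S. Hurault, J. Delon. Tessellations of semi-discrete flow matching. arXiv:2605.07513, 2026.
- P. Sjögren. On the maximal function for the Mehler kernel. *Lecture Notes in Math.* 992, 1983.
- E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.
- E. M. Stein, J.-O. Strömberg. Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Ark. Mat.* 21, 1983.
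- Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2024.

# Appendix

## A Roadmap of Theoretical Results

Theorem 3.3 rests on two propositions. Proposition B.4 counts the changes visible on a grid of spacing about $1/d$ in $\log\sigma$. Proposition B.5 counts the changes that occur inside one grid cell. Appendices C and D.1 deduce the remaining upper bounds. Appendix D.2 proves Theorem 5.4 and is independent of the rest.

## B Proofs in Section 3

**Proof of Proposition 3.2.** Both functions are concave functions of martingales, so they are supermartingales. Let $v^\mu$ be the mean of $(x-y)/\sigma$ under the probability measure proportional to $\gamma_\sigma(x-y)\mu(dy)$. Then $|v^\mu|^2\le A^\mu$, and differentiating the Gaussian kernel gives

$$D\log\mu_\sigma=-d+A^\mu-v^\mu\cdot v^p.$$

Subtracting the same identity for $p$ yields

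$$|D\log h^\mu|\le\tfrac32(A^\mu+A^p).$$

For $u=h/(1+h)$ with $h=h^\mu$, take $\rho=p+\mu$. Then $(1-u)\rho_\sigma=q_\sigma$, and

$$|Du|=\frac{h\,|D\log h|}{(1+h)^2}\le\frac32\,\frac{hA^\mu+A^p}{1+h}=\frac32A^\rho.$$

For $u=1-\sum_i(\pi^i)^2$, take $\rho=p$ and let $\mu^i$ be the restriction of $p$ to class $i$. Since $\sum_i\pi^iA^{\mu^i}=A^p$, we have $|Du|\le3\sum_i\pi^i(A^{\mu^i}+A^p)=6A^p$. ∎

For the rest of Appendix B, all objects are indexed by $s=\log\sigma$. Thus $Y_{-\infty}=X$, the generated sample is $x_{-\infty}$, and $\frac d{ds}\psi(s,x_s)=D\psi(s,x_s)$. We repeatedly use that $x_s$ and $Y_s$ have the same law.

### B.1 Three Estimates

**Lemma B.1 (Forecasts).** Let $g$ be bounded and Borel, and let $r\in\mathbb R$. For $-\infty\le s<r$, put

$$\psi(s,x)=\mathbb E[g(Y_r)\mid Y_s=x]=\mathbb Eg\big(x+\sqrt{e^{2r}-e^{2s}}\,Z\big).$$

There is a summable sequence $\nu_k\ge0$, $k\ge1$, such that for every finite $\tau=r-s>0$,

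$$\mathbb E\operatorname{Var}(g(Y_r)\mid Y_s)=\sum_k(1-e^{-2k\tau})\nu_k,\tag{7}$$

$$e^{2s}\,\mathbb E|\nabla\psi(s,Y_s)|^2=\sum_kke^{-2k\tau}\nu_k,\tag{8}$$

$$\mathbb E|D\psi(s,x_s)|^2\le\sum_kk^2e^{-2k\tau}\nu_k.\tag{9}$$

*Proof.* Put $g_y(z)=g(y+e^rz)$. Then $\psi(s,y+e^sz)=T_\tau g_y(z)$, with $T_\tau$ as in Corollary 4.2. Let $\nu_k$ be the squared $L^2(\gamma)$ norm of the degree $k$ Hermite component of $g_y$, averaged over $y\sim p$. The operator $T_\tau$ multiplies this component by $e^{-k\tau}$. This gives (7) and (8), and shows that the right side of (9) equals

$$\mathbb E\Big|\frac d{ds}\psi(s,X+e^sZ)\Big|^2.$$

The derivative here is $\partial_s\psi+e^sZ\cdot\nabla\psi$. By (1), its conditional expectation given $X+e^sZ$ is $D\psi$. Jensen's inequality proves (9). ∎

**Lemma B.2 (Energy).** Let $u$ be a regular supermartingale on $s\le0$. Put $U_s=u_s(Y_s)$ and $\bar u=\mathbb EU_0$. For any non-overlapping intervals $[s_j,s_j']\subset(-\infty,0]$,

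$$\sum_j\mathbb E(U_{s_j}-U_{s_j'})^2\le2\bar u,\qquad\int_{-\infty}^0e^{2s}\,\mathbb E|\nabla u_s(Y_s)|^2\,ds\le\bar u.\tag{10}$$

*Proof.* For $s<s'$, the supermartingale property and $0\le U_{s'}\le1$ give

$$\mathbb E(U_s-U_{s'})^2=\mathbb EU_s^2-\mathbb EU_{s'}^2+2\mathbb E[U_{s'}(U_{s'}-U_s)]\le\omega(s')-\omega(s),$$

where $\omega(s)=\mathbb E(2U_s-U_s^2)$. Thus $\omega$ is nondecreasing. It takes values in $[0,2\bar u]$, which proves the first inequality.

Averaging over translates of a grid of spacing $\tau$ gives

$$\int_{-\infty}^{-\tau}\tau^{-1}\,\mathbb E(U_{s+\tau}-U_s)^2\,ds\le2\bar u.$$

As $\tau\to0$, the variable $(U_{s+\tau}-U_s)/\sqrt\tau$ converges in law to $\sqrt2\,e^s\nabla u_s(Y_s)\cdot Z$, with $Z$ independent of $Y_s$. Fatou's lemma gives the second inequality. ∎

**Lemma B.3 (Gaussian Hardy inequality).** Let $w(z)=(|z|-\sqrt d)_+$. For bounded, locally Lipschitz $\chi$,

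$$\mathbb E[\chi(Z)^2w(Z)^2]\le2\,\mathbb E\chi(Z)^2+4\,\mathbb E|\nabla\chi(Z)|^2.$$

*Proof.* We may assume the right side is finite. The vector field $W(z)=w(z)z/|z|$ satisfies

$$z\cdot W-\operatorname{div}W=w\Big(|z|-\frac{d-1}{|z|}\Big)-\mathbf 1_{|z|>\sqrt d}\ge w^2-1.$$

Gaussian integration by parts gives

$$\mathbb E\chi^2(w^2-1)\le2\,\mathbb E[\chi\nabla\chi\cdot W]\le\tfrac12\mathbb E\chi^2w^2+2\,\mathbb E|\nabla\chi|^2.$$

Rearranging proves the claim. ∎

### B.2 Transfer Along a Dyadic Tree

Let $\delta=2^{-n}$ with $n\ge1$. For $r\in\delta\mathbb Z$, let $\zeta_r\in[0,1]$ be a measurable function of $(Y_{r'})_{r'\ge r}$, with $\zeta_r=0$ for $r>0$. For $-\infty\le l\le r$, use the Brownian transition kernels to define

$$\phi_{l,r}(x)=\mathbb E[\zeta_r\mid Y_l=x],\qquad F(l,r)=\phi_{l,r}(x_l).$$

Write $F_i=F(i,i+\delta)$, and put $V=\sum_r\mathbb E|\zeta_{r+\delta}-\zeta_r|$.

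**Proposition B.4.** Let $J$ be the supremum of all $k$ for which there are grid times $i_1<i_1'<\dots<i_k<i_k'$ with $|F_{i_j}-F_{i_j'}|\ge1/2$ for every $j$. Then

$$\mathbb EJ\le72(n+1)V.$$

*Proof.* **Step 1: the tree.** Translate the dyadic intervals of lengths $\delta,2\delta,\dots,1$ by a common shift. The shift is uniform on $\{0,\delta,\dots,1-\delta\}$ and independent of the trajectory. Make each interval $[l,r]$ a vertex with value $F(l,r)$, and join it to its two halves if its length exceeds $\delta$.

For each unit interval $[r-1,r]$, add a *spine* vertex with value $F(-\infty,r)$. Join it to that interval and to the two neighboring spine vertices. The result is a tree whose leaves have the values $F_i$.

There are two kinds of edges. Along an edge to a left half, and along the spine, only $r$ changes. Let $S_1$ be the sum of the absolute differences of values across these edges. Along an edge to a right half, and along an edge from a unit interval to the spine, only $l$ changes. Let $S_2$ be the sum of the squared differences across these edges.

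A path between two leaves has at most $2(n+1)$ edges of the second kind. Suppose its end values differ by at least $1/2$. By Cauchy–Schwarz, the path contributes either at least $1/4$ to $S_1$ or at least $1/(32(n+1))$ to $S_2$.

Removing one edge separates an interval of leaves, possibly a half-line, from its complement. Each edge therefore lies on at most two of the paths joining the pairs $i_j,i_j'$. Hence

$$J\le8S_1+64(n+1)S_2.\tag{11}$$

**Step 2: edges of the first kind.** Since $x_l$ has the law of $Y_l$,

$$\mathbb E|F(l,r)-F(l,r')|\le\mathbb E|\zeta_r-\zeta_{r'}|.$$

Each of the $n$ generations contributes at most $V$, and so does the spine. Thus $\mathbb ES_1\le(n+1)V$.

**Step 3: edges of the second kind.** Apply Lemma B.1 at time $r$ to $g=\phi_{r,r}$, and call the coefficients $\nu_k(r)$. Put

$$e_r(\tau)=\sum_kk^2e^{-2k\tau}\nu_k(r),\qquad Q_r=\sum_k(1-e^{-2k\delta})\nu_k(r).$$

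By (9) and Cauchy–Schwarz,

$$\mathbb E|F(r-\ell,r)-F(r-2\ell,r)|^2\le\ell\int_\ell^{2\ell}e_r(\tau)\,d\tau.$$

A given grid time $r$ is the right endpoint of a dyadic interval of length $2\ell$ with probability $\delta/(2\ell)$. Summing over $\ell=\delta,\dots,1/2$, the expected contribution of these edges for that $r$ is at most

$$\frac\delta2\int_\delta^\infty e_r(\tau)\,d\tau=\frac18\sum_k2k\delta\,e^{-2k\delta}\nu_k(r)\le\frac{Q_r}8.$$

For the edge to the spine, note that $F(l,r)\to F(-\infty,r)$ almost surely as $l\to-\infty$. Also $e_r(\tau)\le e^{-2\tau}\sum_k\nu_k(r)$ for $\tau\ge1$. Minkowski's inequality gives

$$\mathbb E|F(r-1,r)-F(-\infty,r)|^2\le e^{-2}\sum_k\nu_k(r).$$

This edge is present with probability $\delta$, and $\delta\le1-e^{-2\delta}$. Its expected contribution is therefore at most $e^{-2}Q_r$. Altogether, $\mathbb ES_2\le\frac12\sum_rQ_r$.

By (7),

$$Q_r=\mathbb E\phi_{r,r}(Y_r)^2-\mathbb E\phi_{r-\delta,r}(Y_{r-\delta})^2.$$

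Sum over $r\ge r_0$, shift the index in the second term, and discard one nonpositive boundary term. This gives

$$\sum_{r\ge r_0}Q_r\le\sum_{r\ge r_0}\mathbb E\big[\phi_{r,r}(Y_r)^2-\phi_{r,r+\delta}(Y_r)^2\big]\le2V.$$

Letting $r_0\to-\infty$ shows that $\mathbb ES_2\le V$. Now (11) finishes the proof. ∎

### B.3 Fast Passages

Let $u$ be a regular supermartingale on $s\le0$, with $U$ and $\bar u$ as in Lemma B.2. Fix $0<a<b<1$ and put

$$H_s=u_s(x_s),\qquad\theta=(b-a)/5.$$

Let $\delta=2^{-n}$ be the largest power of two not exceeding $\theta/(96d)$. A *fast passage* is a compact interval inside one cell of the grid $\delta\mathbb Z$, on which $H\le b$, and at whose endpoints the values of $H$ differ by $\theta$.

**Proposition B.5.** The maximal number $N_{\rm fast}$ of disjoint fast passages satisfies $\mathbb EN_{\rm fast}\le C_{a,b}\,\bar u$.

*Proof.* **Step 1: a slowly varying reference.** A belief can stay between $a$ and $b$ for arbitrarily many scales. To obtain summable bounds, we subtract a forecast. For integers $k\le-1$ and $s\in(k-1,k)$, put

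$$\psi(s,x)=\mathbb E[U_{k+1}\mid Y_s=x].$$

For $s\in(-1,0)$, put $\psi=0$. We claim that

$$\int_{-\infty}^0\mathbb E\Big[|D\psi|^2+e^{2s}|\nabla\psi|^2+(u-\psi)^2\Big](s,Y_s)\,ds\le C\bar u.\tag{12}$$

On $(k-1,k)$ with $k\le-1$, the lag $\tau=k+1-s$ is at least one. Comparing (8) and (9) with (7) at lag one, each of the first two terms is at most $\mathbb E(U_{k+1}-U_k)^2$. These are summable by (10).

The third term is at most $\mathbb E(U_s-U_{k+1})^2$. For fixed $o\in(0,1)$, the intervals $[k-o,k+1]$ split into two non-overlapping families, so (10) applies again. Finally, the interval $(-1,0)$ contributes at most $\bar u$. This proves (12).

**Step 2: large noise.** Put $b'=(1+b)/2$. Let $\beta$ equal $1$ on $[0,b]$, equal $0$ on $[b',1]$, and be linear in between. Define

$$\chi=\beta(u)\min\{1,\,8|u-\psi|/\theta\},\qquad G_s(x)=\frac1{\rho_s(x)}\int w\big(e^{-s}(x-y)\big)^2\gamma_{e^s}(x-y)\,\rho(dy).$$

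Since $|z|^2\le2d+2w(z)^2$, condition (3) gives

$$|Du|\le12d+12G.\tag{13}$$

Apply Lemma B.3 to $z\mapsto\chi(s,y+e^sz)$ and integrate against $\rho(dy)$. As $q_s\le\rho_s$,

$$\int\chi^2G\,q_s\,dx\le\int\big(2\chi^2+4e^{2s}|\nabla\chi|^2\big)\rho_s\,dx.$$

The last integrand vanishes where $u>b'$. Elsewhere, $\rho_s\le q_s/(1-b')$ by (3). Moreover,

$$\chi\le C_{a,b}|u-\psi|,\qquad|\nabla\chi|\le C_{a,b}\big(|\nabla u|+|\nabla\psi|\big)\quad\text{a.e.}$$

Thus (10) and (12) imply

$$\mathbb E\int_{-\infty}^0(\chi^2G)(s,x_s)\,ds\le C_{a,b}\,\bar u.\tag{14}$$

**Step 3: the cost of a passage.** Let $I$ be a fast passage and put $\Psi_s=\psi(s,x_s)$. The interior of $I$ contains no integer, so $\Psi$ is smooth there. If $\int_I|\dot\Psi|\ge\theta/4$, then $\int_I|\dot\Psi|^2\ge\theta^2/16$.

Otherwise $H-\Psi$ changes by at least $3\theta/4$ on $I$. Its variation on the set $I'=\{s\in I:|H_s-\Psi_s|\ge\theta/8\}$ is then at least $\theta/2$. Hence $\int_{I'}|\dot H|\ge\theta/4$. On $I'$ we have $\chi(s,x_s)=1$, so (13) gives

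$$12\int_I(\chi^2G)(s,x_s)\,ds\ge\theta/4-12d\delta\ge\theta/8.$$

Summing over disjoint passages,

$$N_{\rm fast}\le\int_{-\infty}^0\Big(\frac{16}{\theta^2}|D\psi|^2+\frac{96}\theta\chi^2G\Big)(s,x_s)\,ds.$$

The result follows from (12) and (14). ∎

### B.4 Proof of Theorem 3.3

Rescale space so that $\bar\sigma=1$, and keep the notation of Appendix B.3. Put $a_j=a+j\theta$ for $0\le j\le5$.

For a grid time $r$, consider the first grid time $r'\in[r,0]$ with $U_{r'}\notin(a_2,a_3)$. Set $\zeta_r=1$ if this time exists and $U_{r'}\ge a_3$. Otherwise set $\zeta_r=0$.

Every run of ones in $\zeta$ ends at a time with $U\ge a_3$, and two runs are separated by a time with $U\le a_2$. Applying (2) on the grid,

$$V\le2\,\mathbb EN_{a_2,a_3}(U)\le2\bar u/\theta.\tag{15}$$

Call a grid time $i<0$ *unstable* if either $H_i\ge a_4$ and $F_i<3/4$, or $H_i\le a_1$ and $F_i>1/4$. In the first case, $\mathbb P(U_{i+\delta}<a_3\mid Y_i=x_i)>1/4$. In the second, $\mathbb P(U_{i+\delta}>a_2\mid Y_i=x_i)>1/4$. The number $N_{\rm un}$ of unstable times therefore satisfies

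$$\begin{aligned}\mathbb EN_{\rm un}&\le4\sum_i\Big[\mathbb P(U_i\ge a_4,\,U_{i+\delta}<a_3)+\mathbb P(U_i\le a_1,\,U_{i+\delta}>a_2)\Big]\\&\le4\,\mathbb E\big[N_{a_3,a_4}(U)+N_{a_1,a_2}(U)\big]\le8\bar u/\theta.\end{aligned}\tag{16}$$

We claim that

$$N_{a,b}(H)\le N_{\rm fast}+N_{\rm un}+J.\tag{17}$$

Take $t_1<\dots<t_{2k-1}<0$ with $H_{t_j}\ge a_5$ for odd $j$ and $H_{t_j}\le a_0$ for even $j$. Let $i_j$ be the largest grid time not exceeding $t_j$. Add $i_{2k}=0$, for which $F_0=0$.

Call $j<2k$ *bad* if $j$ is odd and $H_{i_j}<a_4$, or if $j$ is even and $H_{i_j}>a_1$. For a bad odd $j$, take the last time before $t_j$ with $H=a_4$, followed by the first time with $H=a_5$. These times bound a fast passage in $[i_j,t_j]$. It lies after $t_{j-1}$ when $j>1$, because $H\ge a_4$ from its start until $t_j$. Even indices are treated in the same way with $a_1$ and $a_0$. The passages are disjoint, so there are at most $N_{\rm fast}$ bad indices.

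Discard each pair $(i_{2j-1},i_{2j})$ that contains a bad index. The remaining grid times are strictly increasing, since their values alternate between $H\ge a_4$ and $H\le a_1$, apart from the final time $0$. Now discard the pairs that contain an unstable time. There are at most $N_{\rm un}$ of these. Each pair left has $F_{i_{2j-1}}\ge3/4$ and $F_{i_{2j}}\le1/4$. This proves (17).

Since $n+1\le C_{a,b}\log(2d)$, the theorem follows from (15)–(17) and Propositions B.4 and B.5. ∎

## C Proofs in Section 4

We return to indexing by $\sigma$.

**Proof of Theorem 4.1.** Replacing $\mu$ by $\mu/\lambda$, we may assume $\lambda=1$. For $u=h^\mu/(1+h^\mu)$, we have

$$N_{\kappa,1}(h^\mu)=N_{\kappa/(1+\kappa),\,1/2}(u),\qquad\mathbb Eu_{\bar\sigma}(Y_{\bar\sigma})\le\|\mu\|.$$

Apply Proposition 3.2 and Theorem 3.3, and let $\bar\sigma\to\infty$. This proves (5), and $\kappa=1/2$ gives (4).

The maximal operator in (6) is sublinear and has norm at most one on $L^\infty$. It is of weak type $(1,1)$ by (4) with $\mu=|f|p$. Marcinkiewicz interpolation gives (6). ∎

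**Proof of Corollary 4.2.** For $p=\gamma$, the trajectory is $x_\sigma=\sqrt{1+\sigma^2}\,x_0$. The posterior at $x_\sigma$ is $\mathcal N(e^{-\tau}x_0,(1-e^{-2\tau})I)$, where $e^{2\tau}=1+\sigma^2$. Thus $h^{|f|\gamma}_\sigma(x_\sigma)=T_\tau|f|(x_0)$, and (4) applies. ∎

**Proof of Corollary 4.3.** For the first item, sum (4) over the restrictions of $p$ to the classes. Their masses add up to one. For the second, note that $\pi^i\le1-\alpha$ whenever another class is asserted. The number of changes is therefore at most $\sum_iN_{1-\alpha,\alpha}(\pi^i)$. Now sum (5). ∎

## D Proofs in Section 5

### D.1 Convergence and Locking

**Proof of Theorem 5.1.** By (4) and (5), almost surely $h^\mu_\sigma(x_\sigma)$ is bounded and has finite $N_{a,b}$ for all rationals $0<a<b$. Hence it converges as $\sigma\to0$. It suffices to identify the limit in probability.

For bounded Lipschitz $f$,

$$\mathbb E|h^{fp}_\sigma(x_\sigma)-f(x_\sigma)|\le\operatorname{Lip}(f)\,\sigma\sqrt d,$$

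so $h^{fp}_\sigma(x_\sigma)\to f(x_0)$ in $L^1$. Both $f\mapsto h^{fp}_\sigma(x_\sigma)$ and $f\mapsto f(x_0)$ are $L^1$ contractions. By density, the convergence holds for all $f\in L^1(p)$.

For the singular part,

$$2\,\mathbb E\min\{1,h^{\mu^\perp}_\sigma(x_\sigma)\}=1+\|\mu^\perp\|-\|q_\sigma-\mu^\perp_\sigma\|_{L^1}.$$

This tends to zero, because total variation is lower semicontinuous under weak convergence and $p\perp\mu^\perp$. ∎

**Proof of Theorem 5.2.** The function $u=1-\sum_i(\pi^i)^2$ satisfies

$$1-\max_i\pi^i\le u\le2(1-\max_i\pi^i).$$

Apply Theorem 3.3 with $b=(1-\alpha)/2$ and $a=b/2$. Except with probability $C_\alpha\log(2d)\,\varepsilon(\bar\sigma)$, we have $u_\sigma(x_\sigma)<b$ for all $\sigma<\bar\sigma$. On that event, some class has belief greater than $\alpha$ at every $\sigma\in(0,\bar\sigma]$. Since $\alpha\ge1/2$, continuity shows that this class does not change. By Theorem 5.1, it is $c(x_0)$. ∎

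**Proof of Corollary 5.3.** With equal weights, the point of largest posterior probability is the nearest one. Moreover,

$$\varepsilon(\sigma)\le\frac1n\sum_{i<j}\int\sqrt{\gamma_\sigma(x-y_i)\gamma_\sigma(x-y_j)}\,dx=\frac1n\sum_{i<j}e^{-|y_i-y_j|^2/8\sigma^2}.$$

Apply Theorem 5.2 with $\alpha=1/2$. ∎

### D.2 Proof of Theorem 5.4

We construct a statistic that moves by order $\sqrt L$ under noising and by order $L$ along the ODE, in dimension $e^{O(L)}$. In this subsection time is $t=\sigma^2\in[0,1]$. Thus $Y_t=X+B_t$ and $\dot x_t=-\frac12\nabla\log q_t(x_t)$.

Let $L$ be a large integer. We write $K_0$ for quantities bounded by $e^{CL}$ with $C$ absolute. We choose $\ell=e^{C_1L}$ with $C_1$ sufficiently large, and write $K$ for quantities bounded by $e^{CL}$ with $C$ depending on $C_1$. Finally, we choose $n=\lceil e^{C_2L}\rceil$ with $C_2$ so large that every $K$ below is at most $n^{1/200}$.

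**Step 1: a linear model.** For $1\le j\le L$, put

$$r_j(t)=\frac1{1+4^{-j}-t},\qquad w_j=2^{j/2},\qquad\Lambda_t=\operatorname{diag}\big(2^{-j}r_j(t)\big),$$

and define

$$\Sigma_0=(ww^\top+\ell^{-2}I)^{-1},\qquad\Sigma_t=\Sigma_0+\int_0^t\Lambda_{t'}^2\,dt',\qquad V_t=w^\top\Sigma_tw\ge\tfrac12.$$

The $j$th diagonal entry of $\Sigma_t-\Sigma_0$ is at most $4^{-j}r_j(t)\le1$. Consider the SDE

$$d\xi_j=-r_j\xi_j\,dt+dW_j,\qquad\Lambda_0\xi(0)\sim\mathcal N(0,\Sigma_0).\tag{18}$$

Since $\dot r_j=r_j^2$, the process $y=\Lambda_t\xi$ satisfies $dy=\Lambda_t\,dW$ and has covariance $\Sigma_t$. The covariance $\Gamma_t=\Lambda_t^{-1}\Sigma_t\Lambda_t^{-1}$ of $\xi$ has eigenvalues in $[1/K,K]$. We need two estimates:

$$\mathbb E\Big|\Sigma_t^{-1}y-\frac{w\cdot y}{V_t}\,w\Big|\le\frac{K_0}\ell,\qquad\kappa:=\frac12\int_0^1\frac{\sum_jw_j4^{-j}r_j^2}{\sqrt{V_t}}\,dt\ge\frac{3L}{40}.\tag{19}$$

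For the first, the component of the vector along a unit vector $a$ is $b\cdot\Sigma_t^{-1}y$, where $b=a-(a\cdot w)\Sigma_tw/V_t$. We have $b\perp w$ and $|b|\le1+4|w|^2$. Its variance is therefore

$$b^\top\Sigma_t^{-1}b\le b^\top\Sigma_0^{-1}b=|b|^2/\ell^2.$$

For the second, consider $t\in[1-4^{1-j},1-4^{-j}]$. There,

$$V_t\le1+\sum_i2^i\min(1,4^{j-i})\le4w_j^2.$$

The integral of $4^{-j}r_j^2$ over this interval is $3/10$. Each $j$ thus contributes at least $3/40$ to $\kappa$.

**Step 2: realization by matrices.** Choose $\sqrt n\le a_{j1}<\dots<a_{jn}$ with $\sum_ka_{jk}^{-2}=r_j(0)$. The data point consists of the $L$ matrices

$$X^j=O_j\operatorname{diag}\big(\xi_j(0),a_{j1},\dots,a_{jn}\big)O_j',$$

where $O_j,O_j'$ are independent Haar elements of $SO(n+1)$. The dimension is $L(n+1)^2$.

For a tuple $x$ of matrices, let $\xi_j(x)$ be the smallest singular value of its $j$th matrix, multiplied by the sign of the determinant. This is the signed distance to the singular matrices, so it is 1-Lipschitz. Let $s_{j1},\dots,s_{jn}$ be the other singular values.

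We use the following standard facts (see Bru, 1989, for the dynamics). The singular value Jacobian $\mathcal J$ is, up to a constant, the product of the absolute differences of squared singular values within each matrix. While these are distinct, the coordinates $(\xi,s)$ of $Y_t$ are driven by independent Brownian motions with drift $\frac12\nabla\log\mathcal J$. Omitting $j$, the drifts of $\xi$ and $s_k$ are

$$\sum_k\frac\xi{\xi^2-s_k^2}\qquad\text{and}\qquad\sum_{l\ne k}\frac{s_k}{s_k^2-s_l^2}+\frac{s_k}{s_k^2-\xi^2}.\tag{20}$$

Define a *reference process* by letting $\xi$ follow (18) and replacing the last term in (20) by $1/s_k$. Its coordinates $s$ are the singular values of $n\times(n+2)$ Brownian matrices. They stay positive and distinct, and are independent of $\xi$.

Put $R_j=\sum_ks_{jk}^{-2}$ and $\Theta_j=\sum_ks_{jk}^{-4}$. Define the good set

$$\mathcal G_t=\big\{|\xi|<n^{1/100},\ \ \Theta_j<n^{-1/2}\text{ and }|R_j-r_j(t)|<n^{-1/10}\text{ for all }j\big\}.$$

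For the reference process, Itô's formula and symmetrization of the double sums give

$$dR=R^2\,dt+dM,\qquad d\Theta=\Big(4R\Theta+2\sum_ks_k^{-6}\Big)dt+dM',$$

with $d\langle M\rangle\le4\Theta^{3/2}dt$ and $d\langle M'\rangle\le16\Theta^{5/2}dt$. Until the exit from $\mathcal G_t$, the following hold.

- The process $\log\Theta$ starts at or below $-\log n$. Its drift is at most $6R$, whose integral is at most $CL$. Its quadratic variation is at most $16n^{-1/4}$.
- We have $d(R-r)=(R+r)(R-r)\,dt+dM$ and $R(0)=r(0)$. Grönwall's inequality gives $|R-r|\le K\sup|M|$, and $\langle M\rangle\le4n^{-3/4}$.
- The process $\xi$ is $\Lambda_t^{-1}$ times a Gaussian martingale of variance at most $K$.

The exponential martingale inequality now bounds the probability of exit by time $1$ by $e^{-n^{c_0}}$, for an absolute $c_0>0$. We count $|\xi(0)|\ge n^{1/100}$ as an immediate exit.

On $\mathcal G_t$, we have $s_{jk}\ge n^{1/8}$. The two drifts of $\xi_j$ differ by at most $|\xi_j||R_j-r_j|+2|\xi_j|^3\Theta_j$. Those of $s_{jk}$ differ by at most $2\xi_j^2s_{jk}^{-3}$. The full drift vectors therefore differ by at most $n^{-1/12}$.

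By Girsanov's theorem and local uniqueness, the true stopped process has a density with respect to the reference stopped process. This density has second moment at most $\exp(n^{-1/6})$. By Cauchy–Schwarz, the true exit probability is also at most $e^{-n^{c_0}}$, after decreasing $c_0$. The two path laws on $[0,1]$ are then within $L^1$ distance

$$\eta=2n^{-1/12}.\tag{21}$$

**Step 3: the ODE velocity.** Fix $t\in(0,1]$. Let $P(\xi,s)$ be the true density of these coordinates. Let $g(\xi)\varpi(s)$ be the reference density, where $g$ is the density of $\mathcal N(0,\Gamma_t)$. By rotation invariance, $P$ is a constant multiple of $\mathcal JQ$, where $Q(\xi,s)$ is the value of $q_t$ at the corresponding diagonal matrices.

Write $\partial_j=\partial/\partial\xi_j$ and $v=P/g$. The covariance formula for the Hessian of $\log q_t$ gives $\partial_j^2\log Q\ge-1/t$. Within distance one of $\mathcal G_t$ in the $\xi$ variables, $\partial_j^2\log\mathcal J\ge-K$. Hence $\partial_j^2\log v\ge-K/t$ there. For $0<h\le1$, it follows on $\mathcal G_t$ that

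$$v(\xi\pm he_j,s)\ge v(\xi,s)\big(1\pm h\,\partial_j\log v-Kh^2/t\big).$$

Consequently,

$$h\,v\,|\partial_j\log v|\le\sum_\pm|v(\xi\pm he_j,s)-v(\xi,s)|+Kh^2v/t.$$

Take $h=\sqrt{\eta t}$, so that $g(\xi)\le2g(\xi\pm he_j)$ on $\mathcal G_t$. Integrate against $g$ over $\mathcal G_t$, and compare each value of $v$ with $\varpi(s)$ using (21). We obtain

$$\int_{\mathcal G_t}|\partial_j\log v|\,P\le6\eta/h+Kh/t\le K\sqrt{\eta/t}.\tag{22}$$

Almost surely, the singular values along the ODE are distinct for almost every $t$. At such diagonal matrices, the gradient of $\xi_j$ is the corresponding diagonal matrix unit. By invariance, on $\mathcal G_t$ we therefore have

$$\frac d{dt}\xi_j(x_t)=-\tfrac12\partial_j\log Q=-r_j\xi_j+\tfrac12(\Gamma_t^{-1}\xi)_j-\tfrac12\partial_j\log v+O(n^{-1/12}).$$

For $y_t=\Lambda_t\xi(x_t)$, the first two terms give the velocity $\frac12\Lambda_t^2\Sigma_t^{-1}y_t$. Hence

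$$\dot y_t=\frac{w\cdot y_t}{2V_t}\Lambda_t^2w+e(t),\qquad\mathbb E\int_0^1|e(t)|\,dt\le\frac{K_0}\ell+Kn^{-1/24}.\tag{23}$$

To verify this bound on $\mathcal G_t$, use (22) and the first estimate in (19). Passing to the true law in (19) costs at most $K\eta n^{1/100}$. Off $\mathcal G_t$, use $|e|\le K(|\dot x_t|+|x_t|)$. The second moment of this quantity is at most $n^C/t$, so Cauchy–Schwarz and the exit bound make its contribution negligible.

**Step 4: the labeling.** Put $S_t(x)=\sum_j(\Lambda_t\xi(x))_j$. Since $\dot V_t=w^\top\Lambda_t^2w$, equation (23) shows that $\psi_t=w\cdot y_t/\sqrt{V_t}$ satisfies $\dot\psi_t=w\cdot e/\sqrt{V_t}$. Summing the coordinates of (23) and integrating gives

$$\mathbb E\big|S_1(x_1)-S_0(x_0)-\kappa\psi_0\big|\le K_0\,\mathbb E\int_0^1|e|\,dt\le1,$$

by the choice of $C_1$ and $C_2$. Outside an event of negligible probability, $\psi_0$ agrees with a standard normal variable. Such a variable has absolute value at least $1/2$ with probability greater than $0.6$. By (19), for large $L$,

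$$\mathbb P\big(|S_1(x_1)-S_0(x_0)|\ge L/30\big)\ge\tfrac12.\tag{24}$$

Under the reference process, the increment of $S$ is centered Gaussian with variance at most $L$. By (21),

$$\mathbb E\min\big\{1,\,|S_1(Y_1)-S_0(X)|/L\big\}\le L^{-1/2}+\eta.\tag{25}$$

Partition $\mathbb R$ into intervals of length $L$ with a uniform random shift, and color the intervals by independent fair bits. Two numbers at distance $z$ receive different colors with probability $\frac12\min(1,z/L)$. Let $c(x)$ be the color of $S_0(x)$, and let $\hat c(x)$ be the color of $S_1(x)$.

For a fixed coloring, put $\beta=\mathbb P(\hat c(Y_1)\ne c(X))$. Then $\varepsilon(1)\le\beta$, and Markov's inequality gives

$$\mathbb P\big(\pi_1^{c(x_0)}(x_1)\le\tfrac12\big)\ge\mathbb P\big(c(x_0)\ne\hat c(x_1)\big)-2\beta.$$

Averaged over colorings, $\beta$ is at most $L^{-1/2}$ by (25), and the first term on the right is at least $1/120$ by (24). The colorings with $\beta>500L^{-1/2}$ have probability at most $1/500$. For large $L$, some coloring therefore has $\beta\le500L^{-1/2}$ and left side at least $1/200$.

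The dimension is at most $e^{CL}$. For a general large $d$, take $L$ to be a sufficiently small multiple of $\log d$ and pad the data with zero coordinates. This changes neither the beliefs nor the motion of the original coordinates. ∎
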